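# Limits of pointwise convergence for a payoff dynamics model in constrained population games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The payoff dynamics model of Martinez-Piazuelo, Quijano & Ocampo-Martinez (2022) makes a set of equilibria asymptotically stable. This paper asks whether the trajectories that approach this set converge to a single point. Consider switch rates equal to the $\ell$-th power of the payoff gain, multiplier laws of order one, and continuously differentiable strongly stable games with an interior generalized Nash equilibrium. In this class, convergence to a point is guaranteed if and only if $\ell<3$. For every $\ell\ge3$, we construct an affine game with three strategies and five affine constraints in which, from an open set of initial states, the multipliers circulate forever along a closed curve. Under the Smith protocol ($\ell=1$), the same happens in a strictly stable game. Moreover, under the Smith protocol with zero fitness and two affine equality constraints, the strategic distribution itself can fail to converge from an open set of initial states.

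*Key words:* Population games; Generalized Nash equilibria; Payoff dynamics models; Averaging.

## 1 Introduction

Population games describe large societies of agents who revise their strategies in response to payoffs (Sandholm 2010). In stable games, the set of Nash equilibria is asymptotically stable under impartial pairwise comparison protocols (Hofbauer & Sandholm 2009). Such results extend to payoffs generated by a payoff dynamics model (PDM) in feedback with the agents' evolutionary dynamics model (EDM) (Park et al. 2019). Martinez-Piazuelo et al. (2022) design a PDM whose states are prices, or multipliers, for shared convex constraints. They prove that the equilibria set of the resulting EDM-PDM system is asymptotically stable and projects onto the set of generalized Nash equilibria (GNE).

Stability of a set does not say whether the society, or its prices, ever settle. The question arises even when the GNE is unique, because linearly dependent active constraints can produce a continuum of equilibrium prices.

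*Contributions:* We determine how far this stability theorem can be strengthened to convergence to a point.

- For strongly stable games and multiplier laws of order one, every trajectory that approaches the equilibria set has finite length if the protocol has order $\ell<2$, or if $\ell<3$ and the GNE is interior (Theorem 1).
- The exponent 3 is sharp. For every power protocol with $\ell\ge3$, there is a strongly stable game in which an open set of trajectories has a closed curve of prices as its limit set. For the Smith protocol there is such an example with a strictly stable game (Theorem 2).
- With the Smith protocol, unit integrators, zero fitness and two equality constraints, the society itself can circulate forever among GNE (Theorem 3).

All the examples are potential games with polynomial fitness and affine constraints.

*Related work:* The classical projected primal-dual dynamics converge to a point on strictly concave programs, even when the multipliers are not unique (Cherukuri et al. 2016). See Cherukuri et al. (2017) for general saddle-point dynamics. Theorem 2 shows that the EDM-PDM system lacks this property. Well-known examples of nonconvergent gradient-type dynamics use specially built nonanalytic objectives (Palis & de Melo 1982, Bolte & Pauwels 2022, Anagnostides et al. 2026). Here the cause is instead the nonsmooth form of the update laws, which resemble the friction model of Dahl (1976). That model is known to drift under small vibrations (Dupont et al. 2002), and our construction turns such a drift into an attracting cycle.

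The proof of Theorem 1 adapts the arc-length argument of Łojasiewicz (1984) and the cross-term technique of Haraux & Jendoubi (1998). Restrictions on the damping exponent also appear for second-order gradient systems (Chergui 2008). To our knowledge, neither the threshold nor the counterexamples below have appeared for EDM-PDM systems.

Section 2 recalls the model and Section 3 states the problem. Section 4 gives the construction, Section 5 the results, and Section 6 concludes. The proofs are collected in Section 7.

*Notations:* We write $[\alpha]_\pm=\max(\pm\alpha,0)$, $|\cdot|$ for the Euclidean norm, and $\mathrm D$ for the Jacobian. A *stable cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie in the open unit disk. A *closed curve* is a homeomorphic image of a circle. Open sets are relative to the state space.

## 2 Population games and the EDM-PDM system

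### 2.1 Population games

Each of finitely many populations $k$ has a mass $m^k>0$ and a finite strategy set $\mathcal S^k$. The strategic distribution $x$ lies in $\Delta=\{x\ge0:\sum_ix_i^k=m^k\ \forall k\}$. It is *interior* if all its entries are positive.

**Definition 1** *A game $f$ is stable if $(x-\tilde x)^\top(f(x)-f(\tilde x))\le0$ on $\Delta$. It is strictly stable if the inequality is strict for $x\ne\tilde x$, and strongly stable if the left side is at most $-\kappa|x-\tilde x|^2$ for some $\kappa>0$.* □

Let $\mathcal X=\{x:h(x)=0,\ g(x)\le0\}$. A GNE is a point $x\in\Delta\cap\mathcal X$ that maximizes $\tilde x^\top f(x)$ over $\tilde x\in\Delta\cap\mathcal X$. A strictly stable game has at most one GNE.

**Standing Assumption 1** *The game is $C^1$ and stable. Each $g_q$ is convex and $C^2$. The map $h$ is affine, and the rows of $A=\mathrm Dh$ together with those of the mass constraints are linearly independent. Some interior $x$ satisfies $h(x)=0$ and $g(x)<0$.* □

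### 2.2 Evolutionary and payoff dynamics

The EDM-PDM system, with $x\in\Delta$ and $\lambda\ge0$, is

$$
\begin{aligned}
\dot x_i^k&=\sum_{j\in\mathcal S^k}\big[x_j^k\phi_i^k(p_i^k-p_j^k)-x_i^k\phi_j^k(p_j^k-p_i^k)\big],\\
p&=f(x)-A^\top\mu-\mathrm Dg(x)^\top\lambda,\\
\dot\mu_l&=\vartheta_l^+(h_l(x))-\vartheta_l^-(-h_l(x)),\\
\dot\lambda_q&=\theta_q^+(g_q(x))-\lambda_q\theta_q^-(-g_q(x)).
\end{aligned}\tag{1}
$$

**Standing Assumption 2** *The maps $\phi_j^k,\vartheta_l^\pm,\theta_q^\pm$ are locally Lipschitz, zero on $(-\infty,0]$, and positive on $(0,\infty)$.* □

Let $\mathcal E$ be the equilibria set of (1). Define $\Psi_i^k=\sum_j\int_0^{p_j^k-p_i^k}\phi_j^k$ and $V=S+W$, where

$$
S=\Psi^\top x,\qquad W=\sum_l\Big(\int_0^{h_l}\vartheta_l^++\int_0^{-h_l}\vartheta_l^-\Big)+\sum_q\Big(\int_0^{g_q}\theta_q^++\lambda_q\int_0^{-g_q}\theta_q^-\Big).
$$

**Lemma 1** (Martinez-Piazuelo et al. 2022, Theorems 1–3, Lemma 7 and Section 8.10) *The set $\mathcal E$ consists of the states where $x\in\mathcal X$, $\lambda_qg_q(x)=0$ for all $q$, and every used strategy has the largest payoff in its population. It is nonempty, compact and asymptotically stable, and it projects onto the set of GNE. Moreover, $\mathcal E=V^{-1}(0)$ and*

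$$
\dot V=\Psi^\top\dot x+\dot x^\top\Big(\mathrm Df-\sum_q\lambda_q\mathrm D^2g_q\Big)\dot x+\sum_q\dot\lambda_q\int_0^{-g_q}\theta_q^-.\tag{2}
$$

□

## 3 Problem statement

By Lemma 1, every trajectory starting near $\mathcal E$ *approaches* $\mathcal E$, meaning that its distance to $\mathcal E$ tends to zero. We ask when such a trajectory must have a limit. The answer depends on how strongly agents react to small payoff gains.

**Definition 2** *A map $\phi$ has order $\ell\ge1$ if $\phi(\alpha)/\alpha^\ell$ is bounded above and away from zero for $0<\alpha\le1$.* □

The power protocol $[\cdot]_+^\ell$ has order $\ell$, and $\ell=1$ gives the Smith protocol. Both PDMs simulated by Martinez-Piazuelo et al. (2022) use maps of order one.

## 4 Proposed construction

In our examples, the state oscillates around $\mathcal E$ with decaying amplitude. Each oscillation displaces the state slightly along $\mathcal E$, and the sizes of these displacements are not summable. The position along $\mathcal E$ determines the direction of the oscillation, which in turn determines the next displacement.

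The displacements will approximately follow a vector field $Y$ on $\mathbb R^3$. Let $(d_1,\dots,d_4)=(1,2,1,1)$ and $\beta_4=1$. Given $\beta_q,\gamma_q$ for $q=1,2,3$, define

$$
Y_q=-d_qy_q+(1-\beta_qy_q)\chi,\qquad \chi+\sum_{q=1}^3\gamma_qY_q=0.\tag{3}
$$

The second equation determines $\chi=\chi(y)$ wherever $\Omega(y)=1+\sum_{q=1}^3\gamma_q(1-\beta_qy_q)$ is nonzero.

**Lemma 2** *There are parameters with $\beta_q\gamma_q>0$, $q=1,2,3$, for which $Y$ has a stable cycle along which*

$$
\Omega>0,\qquad d_q+\beta_q\chi>0\quad(1\le q\le4),\qquad \operatorname{div}Y+\sum_{q=1}^3(d_q+\beta_q\chi)>0.\tag{4}
$$

□

Fix these parameters. Define $\nu_1,\dots,\nu_4>0$ by $\nu_q=\nu_4\gamma_qd_q/\beta_q^3$ for $q\le3$ and $\sum_{q=1}^4\nu_q\beta_q^2=1$. Three small parameters $\delta\neq0$, $s>0$ and $\eta>0$ will be chosen later, in this order. Put $H=\operatorname{diag}(1,\eta)$. We treat two cases together.

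*Case D (dual).* Let $\ell=1$ or $\ell\ge3$, and let $\sigma=1/2$. Write the EDM with three strategies and protocol $[\cdot]_+^\ell$ as $\dot x=Q(p)x$. Let $E$ have columns $(1,0,-1)/\sqrt2$ and $(1,-2,1)/\sqrt6$. For $r\in\mathbb R^2$, set

$$
\Phi(r)=\frac1{\ell+1}\sum_{i<j}|(Er)_i-(Er)_j|^{\ell+1}.
$$

This function is $C^4$ and even in $r_2$. There are $c_1,c_2>0$ with $\partial_1\Phi(r_1,0)=c_1|r_1|^{\ell-1}r_1$ and $\partial_{22}\Phi(r_1,0)=c_2|r_1|^{\ell-1}$. Put

$$
L=\eta^2\operatorname{diag}(c_1,\eta c_2),\qquad B_\eta(r)=\eta L^{-1}E^\top Q(-EHr)EL.
$$

For $v\in\mathbb R^2$, let $n(v)=v$ if $\ell\ge3$, and $n(v)=(v_1^3,v_2^3)$ if $\ell=1$.

*Case P (primal).* Let $\ell=1$, $\sigma=3/2$, $\Phi(r)=|r|^2/2$, $c_1=c_2=1$, $B_\eta=0$ and $n=0$.

In both cases, let $G_\eta(r)=\operatorname{diag}(c_1,\eta c_2)^{-1}\nabla\Phi(Hr)$. Since $\partial_2\Phi(r_1,0)=0$, this extends to a $C^2$ function of $(\eta,r)$ with $G_0(r)=|r_1|^{\ell-1}r$. Define

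$$
\begin{gathered}
\bar\chi=\frac\delta2+\sum_{q=1}^4\nu_q\beta_qd_q,\qquad \nu_0=\frac{c_1}{c_2\eta^2},\qquad a_0=(1,0),\qquad w_0^\circ=0,\\
a_q=(d_q-\beta_q\bar\chi,\ \beta_q),\qquad w_q^\circ=\delta\beta_q/d_q\qquad(1\le q\le4).
\end{gathered}
$$

Finally, let $b_q=\nu_q\operatorname{diag}(1/\nu_0,1)a_q$, $s_0=s_4=s$ and $s_1=s_2=s_3=1$. The system to be studied has state $(w,v)\in\mathbb R^5\times\mathbb R^2$ and reads

$$
\begin{aligned}
\dot w_q&=s_q\psi_q,\qquad \psi_q=u_q+w_q\big(\tfrac12u_q-\sigma|u_q|\big),\qquad u_q=a_q^\top v,\\
\dot v&=-G_\eta(r)+\eta B_\eta(r)v,\qquad r=\sum_{q=0}^4\frac{w_q-w_q^\circ}{s_q}\,b_q+\eta\,n(v).
\end{aligned}\tag{5}
$$

**Lemma 3** *Suppose that $|w_q^\circ|<1/2$ for all $q$. Then there are instances of (1) satisfying the standing assumptions with the following properties.*

*(D) There is one population with three strategies and protocol $[\cdot]_+^\ell$. There are five affine inequality constraints, with $\theta_q^\pm=\tau_q[\cdot]_+$ for some $\tau_q>0$. The game is a potential game, affine and strongly stable if $\ell\ge3$, and cubic and strictly stable if $\ell=1$. Its unique GNE is $\mathbf 1=(1,1,1)$. With $x=\mathbf 1+ELv$ and $\lambda_q=1+w_q$, system (1) is Case D of (5).*

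*(P) There are five populations with three strategies each, $f=0$, and two affine equality constraints. All maps $\phi_j^k,\vartheta_l^\pm$ equal $[\cdot]_+$. The variables defined by $x_1^q=m^q(1+2w_q)/3$ and $\mu=-Hv$ obey Case P of (5).* □

## 5 Analysis of the EDM-PDM system

We begin with the positive result, which allows all the constraints of Standing Assumption 1.

**Theorem 1** *Let $f$ be strongly stable, let every $\phi_j^k$ have order $\ell$, and let every $\vartheta_l^\pm,\theta_q^\pm$ have order one. Suppose that $\ell<2$, or that $\ell<3$ and the GNE is interior. Then every trajectory that approaches $\mathcal E$ has finite length, and hence converges to a point of $\mathcal E$.* □

The negative results need two tools. The first gives regularity of flows with kinks, even when several kinks are crossed simultaneously.

**Lemma 4** *Let $X=X_0+\sum_j[\pi_j]_+X_j$ be a finite sum, where the fields $X_0,X_j$ and the functions $\pi_j$ are $C^2$. Suppose that, along a solution $z(t)$ on $[0,T]$, each $\pi_j(z(t))$ has only simple zeros and none at $0$ or $T$. Then the flow of $X$ is $C^2$ near $(T,z(0))$.* □

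The second concerns a return map with amplitude $\epsilon$, slow variable $y\in\mathbb R^m$ and transverse variable $\xi\in\mathbb R^2$:

$$
(\epsilon,y,\xi)\mapsto(\epsilon K,\ Z,\ P).\tag{6}
$$

Here $K,Z,P$ are $C^2$ functions of $(\epsilon,y,\xi)$, with $K=1$ and $Z=y$ at $\epsilon=0$. Let $\xi_0(y)$ be a $C^2$ branch of fixed points of $P(0,y,\cdot)$. With partial derivatives evaluated at $(0,y,\xi_0(y))$, put

$$
M=P_\xi,\qquad F=Z_\epsilon,\qquad\Gamma=-K_\epsilon.
$$

Under condition (i) below, let $\xi_1=(I-M)^{-1}(P_\epsilon-\mathrm D\xi_0F)$, and define $J(y)$ by

$$
\det\frac{\partial(Z,P)}{\partial(y,\xi)}(\epsilon,y,\xi_0+\epsilon\xi_1)=1+\epsilon J+o(\epsilon).
$$

**Lemma 5** *Suppose that $F$ has a stable cycle $\mathcal C$ near which*

*(i) $\det M=1$ and $|\operatorname{tr}M|<2$;*

*(ii) $\Gamma>0$;*

*(iii) $J-\operatorname{div}F+2\Gamma<0$.*

*Then, for all $y$ near $\mathcal C$ and all small $\epsilon>0$, every orbit of (6) starting close enough to $(\epsilon,y,\xi_0+\epsilon\xi_1)$ has limit set $\{(0,\tilde y,\xi_0(\tilde y)):\tilde y\in\mathcal C\}$.* □

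We apply these tools to (5).

**Lemma 6** *In both cases, $\delta,s,\eta$ can be chosen so that $|w_q^\circ|<1/2$ for all $q$ and the following holds. There is a closed curve in $\{v=r=0,\ \max_q|w_q|<1/2\}$ such that every neighborhood of the curve contains a nonempty open set of initial states whose limit set under (5) is the whole curve.* □

**Theorem 2** *Let $\ell=1$ or $\ell\ge3$, and consider the protocol $[\cdot]_+^\ell$. There are a potential game with one population and three strategies, five affine inequality constraints, maps $\theta_q^\pm=\tau_q[\cdot]_+$, and a closed curve $\mathcal L\subset\mathbb R^5_{>0}$ such that:*

*(a) the game is affine and strongly stable if $\ell\ge3$, and cubic and strictly stable if $\ell=1$;*

*(b) the GNE $x^*$ is unique and interior;*

*(c) every neighborhood of $\mathcal E$ contains a nonempty open set of initial states for which $x(t)\to x^*$ and the limit set of $\lambda(t)$ is $\mathcal L$. These trajectories approach $\mathcal E$.* □

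**Theorem 3** *Let all maps $\phi_j^k,\vartheta_l^\pm$ equal $[\cdot]_+$, and let $f=0$. There are five populations with three strategies each, and two affine equality constraints, such that every neighborhood of $\mathcal E$ contains a nonempty open set of initial states for which the limit set of $x(t)$ is a closed curve of GNE.* □

Theorems 1 and 2 together give the threshold.

**Corollary 1** *Fix the protocol $[\cdot]_+^\ell$ with $\ell\ge1$. Consider all instances of (1) with a strongly stable game, an interior GNE, and maps $\vartheta_l^\pm,\theta_q^\pm$ of order one. Every trajectory that approaches $\mathcal E$ converges to a point, in every such instance, if and only if $\ell<3$.* □

**Remark 1** *In Theorem 2 the total payoffs $p(t)$ converge, while the prices of the individual constraints do not. For $\ell=1$, the theorem shows that strong stability cannot be weakened to strict stability in Theorem 1. Theorem 3 uses exactly the maps of the instance called EDM-PDM A by Martinez-Piazuelo et al. (2022).* □

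## 6 Concluding remarks

The asymptotic stability of $\mathcal E$ cannot be upgraded to convergence to an equilibrium, either for the agents or for the prices. For strongly stable games with an interior GNE and multiplier laws of order one, a power protocol guarantees convergence exactly when its exponent is below three.

The parameters of our examples come from successive smallness arguments, and we do not give numerical values for them. We also leave open whether Theorem 1 holds for boundary equilibria when $2\le\ell<3$.

## 7 Proofs

Symbols introduced within a proof are local to that proof.

### 7.1 Proof of Lemma 2

First take $(\beta_1,\beta_2,\beta_3)=(0,0,1)$ and $\gamma=(-3-\iota(1+c),\,3,\,\iota)$, with $c,\iota>0$ small. With $\chi_0=-3y_1+6y_2$, equation (3) gives

$$
\chi=\chi_0-\iota\big(\dot y_3-(1+c)\dot y_1\big).
$$

The positive definite form $e=\frac32y_1^2-4y_1y_2+3y_2^2$ satisfies $\dot e=\frac13\chi_0(\chi-\chi_0)$.

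At $\iota=0$, the pair $(y_1,y_2)$ is a linear oscillator of frequency $\omega=\sqrt2$, so we may write $\chi_0=2a\cos\omega t$. The period map of $\dot y_3=-y_3+(1-y_3)\chi_0$ is affine with slope $\exp(-2\pi/\omega)$. Hence there is a unique periodic solution, and it is analytic in $a$. Its Fourier coefficients obey

$$
(1+\mathrm ij\omega)\hat y_j=a\mathbb 1_{\{|j|=1\}}-a(\hat y_{j-1}+\hat y_{j+1}).
$$

Up to $O(a^3)$, we have $\hat y_0=-2a^2/3$ and $\hat y_2=-a^2/((1+\mathrm i\omega)(1+2\mathrm i\omega))$. Therefore

$$
\hat y_1=\frac a{1+\mathrm i\omega}+\frac{a^3}{1+2\mathrm i\omega}+O(a^4).
$$

The mean of $\chi_0\dot y_3$ is $-2a\omega\operatorname{Im}\hat y_1=\frac43a^2+\frac89a^4+O(a^5)$, and that of $\chi_0\dot y_1$ is $\frac43a^2$. Thus the mean of $\dot e/\iota$ at $\iota=0$ is

$$
m(a)=\tfrac49a^2\big(c-\tfrac23a^2+O(a^3)\big),
$$

with an analytic remainder independent of $c$. For small $c$, it has a zero $a_*\in(0,1/4)$ with $m'(a_*)<0$.

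Consider the return map in the coordinates $(a,y_3)$. By the implicit function theorem, we can solve the fixed-point equation for $y_3$, and then the one for $a$ divided by $\iota$. This gives a periodic orbit for small $\iota>0$. Its nontrivial Floquet multipliers are $\exp(-2\pi/\omega)+O(\iota)$ and $1+C\iota m'(a_*)+o(\iota)$, with $C>0$, so it is a stable cycle.

At $\iota=0$ we have $\Omega=1$ and $|\chi|<1/2$ on the orbit. The last expression in (4) equals $\sum_{q\le3}(1-\beta_qy_q)\partial_q\chi=3$. Hence (4) holds for small $\iota$. Finally, perturb $\beta_1$ to a small negative value and $\beta_2$ to a small positive value. The stable cycle and (4) persist, and now every $\beta_q\gamma_q$ is positive. ■

### 7.2 Proof of Lemma 3

(D) Take mass 3, put $\varrho=\eta^{2/\ell}$, and define

$$
g_q(x)=\frac{\varrho}{s_q}(EHb_q)^\top x,\qquad f(x)=\sum_{q=0}^4(1+w_q^\circ)\nabla g_q-\varrho\eta\,EH\,n(L^{-1}E^\top x).
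$$

The $i$-th entry of $Hn(L^{-1}z)$ is a positive multiple of $z_i$ or of $z_i^3$. Hence $f$ is a potential game with the stated stability.

In the variables of the lemma, $p=-\varrho EHr$. Since $E^\top Q(-Er)\mathbf 1=-\nabla\Phi(r)$ and $Q$ is positively homogeneous of degree $\ell$,

$$
L\dot v=\eta^2\big(-\nabla\Phi(Hr)+E^\top Q(-EHr)ELv\big).
$$

This is the equation for $v$ in (5).

Next, $HL=c_2\eta^4\operatorname{diag}(\nu_0,1)$, so $g_q=\varrho c_2\eta^4\nu_qu_q/s_q$. Choose $\tau_q$ so that $\tau_qg_q=s_qu_q$. Then $\dot w_q=s_q(u_q-w_q[u_q]_-)=s_q\psi_q$.

Small negative multiples of $v=(1,\bar\chi)$ make every $u_q$ negative, which gives an interior strictly feasible point. Finally, $(w,v)=(w^\circ,0)$ is an equilibrium, so $\mathbf 1$ is a GNE by Lemma 1. It is unique by strict stability.

(P) For $q=0,\dots,4$, take $m^q=3\nu_q\eta^2/(2s_q^2)$, and let

$$
h(x)=\sum_{q=0}^4s_qH^{-1}a_q\Big(x_1^q-\frac{m^q}3(1+2w_q^\circ)\Big).
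$$

Since $Hb_q=\nu_q\eta^2H^{-1}a_q$, we have $h=Hr$. Thus $\dot\mu=h$ becomes $\dot v=-r$. In population $q$, strategy 1 has payoff $s_qu_q$ and the other two have payoff zero. Hence

$$
\dot x_1^q=s_q\big((m^q-x_1^q)[u_q]_+-2x_1^q[u_q]_-\big),
$$

which is $\dot w_q=s_q\psi_q$ with $\sigma=3/2$. The vectors $a_q$ span $\mathbb R^2$ and $h$ involves only first strategies, so the rank condition holds. Setting $w=w^\circ$ and $x_2^q=x_3^q$ gives an interior feasible point. ■

### 7.3 Proof of Theorem 1

Put $a=\ell+2$ if $\ell<2$, and $a=\ell+1$ otherwise. Then $3\le a<4$. Let $x^*$ be the GNE, and set

$$
z=x-x^*,\qquad D=-\dot V,\qquad \upsilon=V^{1/a},\qquad \alpha=\frac a{2a-2}<1.
$$

The trajectory is bounded, $z\to0$ and $V\to0$. The symbols $\lesssim$ and $\asymp$ denote bounds valid for all large $t$, with constants independent of $t$. Let $i$ range over all strategies of all populations, and let $\rho_i\ge0$ be the gap between $p_i$ and the largest payoff in its population.

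*(Basic estimates)* The assumptions on the orders give

$$
S\asymp\sum_ix_i\rho_i^{\ell+1}\asymp p^\top\dot x,\qquad W\asymp|h|^2+\sum_q\big([g_q]_+^2+\lambda_q[g_q]_-^2\big)\asymp h^\top\dot\mu+g^\top\dot\lambda.
$$

Also $|\dot x|\asymp\sum_ix_i\rho_i^\ell$, where the lower bound comes from the inflow to a best strategy. Since $2\ell\ge\ell+1$, the Cauchy–Schwarz inequality gives

$$
|\dot x|+|\dot\mu|+|\dot\lambda|\lesssim V^{1/2}.\tag{7}
$$

Within each population, $-\Psi^\top\dot x=\sum_{i,j}x_i\phi_j(p_j-p_i)(\Psi_i-\Psi_j)$, and every term is nonnegative. Keeping only a best strategy $j$, for which $\Psi_j=0$, we obtain from (2)

$$
D\gtrsim|\dot x|^2+\sum_ix_i\rho_i^{2\ell+1}+\sum_q\lambda_q[g_q]_-^3.
$$

In particular, if $g_q(x^*)<0$, then $|\dot\lambda_q|\asymp\lambda_q\lesssim\min(V,D)$.

We also have $S\lesssim D^\alpha$. If $a=\ell+1$, then $x^*$ is interior, so $S\lesssim|\dot x|^{(\ell+1)/\ell}\lesssim D^\alpha$. If $a=\ell+2$, Hölder's inequality gives

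$$
S\lesssim\Big(\sum_ix_i\rho_i^\ell\Big)^{\ell/(\ell+1)}\Big(\sum_ix_i\rho_i^{2\ell+1}\Big)^{1/(\ell+1)}\lesssim D^\alpha.
$$

*(Error bound)* We claim that

$$
|z|\lesssim\upsilon,\qquad|p^\top z|\lesssim\upsilon^2.\tag{8}
$$

Let $e=|z|+\upsilon$. If $x_i^*>0$, then $\rho_i\lesssim\upsilon$. If $x_i^*=0$, then $a=\ell+2$ and

$$
\rho_iz_i=\rho_ix_i\lesssim V^{1/(\ell+1)}|z|^{\ell/(\ell+1)}\le\upsilon e.
$$

Since $p^\top z=-\sum_i\rho_iz_i$, it follows that $|p^\top z|\lesssim\upsilon e$.

By Lemma 1, the equilibrium multipliers form a nonempty polyhedron. Its defining linear conditions are violated at $(\mu,\lambda)$ by $O(e)$. The distance to a nonempty polyhedron is at most a constant times this violation (Hoffman 1952). So at each time there are equilibrium multipliers $(\mu^*,\lambda^*)$ within $O(e)$ of $(\mu,\lambda)$.

The corresponding equilibrium payoff satisfies $z^\top p^*\le0$. Convexity and complementarity give $\lambda_q^*\nabla g_q(x^*)^\top z\le\lambda_q^*g_q(x)$ and $\nabla g_q(x)^\top z\ge g_q(x)$. Therefore

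$$
\kappa|z|^2\le z^\top(f(x^*)-f(x))\le|p^\top z|+(\mu^*-\mu)^\top h+(\lambda^*-\lambda)^\top g.
$$

If $g_q<0$, then $(\lambda_q^*-\lambda_q)g_q\lesssim\min(e,\lambda_q)|g_q|\lesssim\sqrt{eV}$. The other multiplier terms are $O(e\sqrt V)$. Since $a\ge3$, we have $\sqrt{eV}\lesssim\upsilon e$. Hence $|z|^2\lesssim\upsilon(|z|+\upsilon)$, which proves (8).

*(Cross term)* Differentiation gives

$$
\frac{d}{dt}(p^\top z)=p^\top\dot x+O(|z||\dot x|)-h^\top\dot\mu-\sum_q\dot\lambda_q\nabla g_q(x)^\top z.
$$

Replacing $\nabla g_q(x)^\top z$ by $g_q(x)$ costs $O(|z|^2V^{1/2})$ if $g_q(x^*)=0$, and $O(D)$ otherwise. The first error is $o(V)$ because $a<4$. Young's inequality bounds $|z||\dot x|\lesssim V^{1/a}D^{1/2}$ by an arbitrarily small multiple of $V$ plus a multiple of $D^\alpha$. As $D$ is bounded and $S\lesssim D^\alpha$, there are $c,C>0$ such that

$$
cV\le-\frac d{dt}(p^\top z)+CD^\alpha.
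$$

Integrate over an interval of duration $T$ on which $V$ falls from $V_0$ to $V_0/2$. By (8) and Hölder's inequality,

$$
TV_0\lesssim V_0^{2/a}+T^{1-\alpha}V_0^\alpha,
$$

so $T\lesssim V_0^{2/a-1}$. By (7), the length traveled in this interval is $O(V_0^{2/a-1/2})$. The exponent is positive, so these lengths are summable over successive halvings of $V$. ■

### 7.4 Proof of Lemma 4

The field is locally Lipschitz. Nearby solutions $\varphi(t,z)$ are thus $C^1$-close in $t$, and each $\pi_j$ has the same number of zeros along them, all simple. Away from these finitely many times, $X$ is differentiable along the solution. Dominated convergence and Gronwall's inequality show that $\varphi$ is differentiable in $z$, with derivative given by the variational equation. The coefficient of that equation depends continuously on $z$ in $L^1$. Hence $\varphi$ is $C^1$, and so are the crossing times $t_i(z)$.

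The coefficient has the form $A_0(t,z)+\sum_i\mathbb 1_{\{t>t_i\}}A_i(t,z)$. Here $A_0$ and the $A_i$ are signed sums of $\mathrm DX_0$ and $\mathrm D(\pi_jX_j)$ evaluated at $\varphi(t,z)$, so they are $C^1$. Regard the $t_i$ as independent variables, and let $\Theta$ be the transition matrix. By Duhamel's formula, $\Theta(T,0)$ has a continuous derivative in $z$, and

$$
\partial_{t_i}\Theta(T,0)=-\Theta(T,t_i)A_i(t_i,z)\Theta(t_i,0).
$$

This is continuous even where crossing times coincide. Since $X$ is $C^2$ near the endpoint, both $\mathrm D_z\varphi$ and $\partial_t\varphi=X(\varphi)$ are $C^1$ near $(T,z(0))$. ■

### 7.5 Proof of Lemma 5

Write $\xi=\xi_0(y)+\epsilon\xi_1(y)+\epsilon\zeta$, and denote images by a superscript $+$. The function $\xi_1$ is $C^1$. Taylor's formula gives, uniformly for bounded $\zeta$ and $y$ near $\mathcal C$,

$$
\begin{aligned}
\epsilon^+&=\epsilon-\epsilon^2\Gamma+O(\epsilon^3),\qquad y^+=y+\epsilon F+O(\epsilon^2),\\
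\zeta^+&=M\zeta+\epsilon\big(b+N\zeta+O(|\zeta|^2)\big)+o(\epsilon).
\end{aligned}\tag{9}
$$

Here $b(y)$ is continuous, and

$$
N=N_0-\mathrm D\xi_0Z_{\epsilon\xi}+\Gamma M,\qquad N_0=P_{\epsilon\xi}+P_{\xi\xi}[\xi_1,\cdot].
$$

The Jacobian that defines $J$ is

$$
\begin{pmatrix}I+\epsilon Z_{\epsilon y}&\epsilon Z_{\epsilon\xi}\\(I-M)\mathrm D\xi_0+O(\epsilon)&M+\epsilon N_0\end{pmatrix}+o(\epsilon).
$$

Take its Schur complement and use $\mathrm DF=Z_{\epsilon y}+Z_{\epsilon\xi}\mathrm D\xi_0$. This gives

$$
J=\operatorname{div}F+\operatorname{tr}\big(M^{-1}(N_0-\mathrm D\xi_0Z_{\epsilon\xi})\big).\tag{10}
$$

Thus (iii) says that $\operatorname{tr}(M^{-1}N)<0$.

By (i), the quadratic form $\det(\zeta,M\zeta)$ is definite and invariant under $M$. Hence a change of basis of determinant one, which is $C^1$ in $y$, turns $M$ into a rotation by an angle $\alpha(y)\notin\pi\mathbb Z$. Since its determinant is constant, this change preserves $\operatorname{tr}(M^{-1}N)$ in (9). In complex notation,

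$$
\zeta^+=e^{\mathrm i\alpha}\zeta+\epsilon\big(n_0+n_1\zeta+n_2\bar\zeta+O(|\zeta|^2)\big)+o(\epsilon),\qquad\operatorname{Re}(e^{-\mathrm i\alpha}n_1)<0,
$$

with coefficients continuous in $y$. Set

$$
\tilde\zeta=\zeta+\epsilon\Big(\frac{n_0}{e^{\mathrm i\alpha}-1}+\frac{n_2\bar\zeta}{e^{\mathrm i\alpha}-e^{-\mathrm i\alpha}}\Big).
$$

Substitution gives $\tilde\zeta^+=(e^{\mathrm i\alpha}+\epsilon n_1)\tilde\zeta+\epsilon O(|\tilde\zeta|^2)+o(\epsilon)$. Hence there are $c,c_0>0$ such that

$$
|\tilde\zeta^+|\le(1-c\epsilon)|\tilde\zeta|+o(\epsilon)\qquad\text{for }|\tilde\zeta|\le c_0.
$$

Let $\Lambda$ be a $C^1$ strict Lyapunov function for the cycle $\mathcal C$ of $F$. Then $\Lambda(y^+)=\Lambda(y)+\epsilon\nabla\Lambda^\top F+o(\epsilon)$. For small $\Lambda_0$, and then small $\epsilon_0$, the open set

$$
\{0<\epsilon<\epsilon_0,\ \Lambda(y)<\Lambda_0,\ |\tilde\zeta|<c_0\}
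$$

is therefore forward invariant. It contains the points in the statement, which have $\zeta=0$.

Along an orbit in this set, (ii) gives $\epsilon_j\asymp1/j$. Since $\sum_j\epsilon_j=\infty$, we get $\Lambda(y_j)\to0$. By (9), $(y_j)$ is an Euler scheme for $F$ with vanishing steps. By Gronwall's inequality, it follows the flow of $F$ over each later full period with an error that tends to zero. Its limit set is thus all of $\mathcal C$. Finally, $\xi-\xi_0(y)=O(\epsilon)$ along the orbit. ■

### 7.6 Proof of Lemma 6

*Step 1: scaling.* For $q=1,2,3$, write

$$
w_q=\delta\omega_q,\qquad\omega_q=\frac{\beta_q}{d_q}(1-\beta_qy_q).
$$

We use $(y,v,r)$ as coordinates. The variables $w_0,w_4$ are recovered from

$$
w_0b_0+(w_4-\delta)b_4=s\Big(r-\eta n(v)-\sum_{q=1}^3(w_q-w_q^\circ)b_q\Big).\tag{11}
$$

Since $b_0=(1,0)$ and the second entry of $b_4$ is $\nu_4$, this relation is regular also at $s=0$ and $\eta=0$.

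For a constant $\epsilon>0$, put $v=\epsilon^{(\ell+1)/2}U$ and $r=\epsilon R$. Let a prime denote differentiation with respect to $\epsilon^{(\ell-1)/2}t$. With $u_q$ now denoting $a_q^\top U$, system (5) becomes

$$
\begin{aligned}
U'&=-G_\eta(R)+\eta e_1B_\eta(R)U,\\
R'&=\sum_{q=0}^4\psi_qb_q+\eta e_2\,\mathrm Dn(U)U',\\
y_q'&=-\frac{\epsilon d_q}{\delta\beta_q^2}\psi_q.
\end{aligned}\tag{12}
$$

If $\ell=1$, then $(e_1,e_2)=(\epsilon,\epsilon^2)$. If $\ell\ge3$, then $(e_1,e_2)=(\epsilon^2\varkappa,\epsilon\varkappa)$ with $\varkappa=\epsilon^{(\ell-3)/2}$. In both cases $n(v)=\epsilon e_2n(U)$. For $\ell>3$, we treat $\varkappa$ as an independent parameter until Step 6.

With $\epsilon,s,\eta,\varkappa$ adjoined as constant states, (12) has the form required in Lemma 4. Its kinks are at $u_q=0$ and, in Case D with $\ell=1$, also at $R_1=0$ and $R_1=\pm\sqrt3\eta R_2$.

At $\epsilon=0$, the variables $y$ and $w$ are constant, and the field in $(U,R)$ is divergence free. It conserves

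$$
\mathcal H(y,U,R)=\frac{\Phi(HR)}{c_1}+\sum_{q=0}^4\frac{\nu_q}{2\nu_0}u_q\psi_q,
$$

where $w$ is taken to be the function of $y$ obtained at $\epsilon=0$. Indeed, $\partial(u_q\psi_q/2)/\partial u_q=\psi_q$, so at $\epsilon=0$

$$
\nabla_U\mathcal H=\operatorname{diag}(1,1/\nu_0)R',\qquad\nabla_R\mathcal H=-\operatorname{diag}(1,1/\nu_0)U'.
$$

*Step 2: periodic solutions at $\epsilon=s=\eta=0$.* Now $w_0=0$ and $w_4=\delta$, and we put $\omega_4=1$. The first components of (12) are autonomous. Let $(\bar U,\bar R)$ be their solution given by

$$
\bar U'=-|\bar R|^{\ell-1}\bar R,\qquad\bar R'=\bar U,\qquad(\bar U,\bar R)(0)=(1,0).
$$

It has a minimal period $T$. The function $\bar U$ is even, $\bar R$ is odd, and both change sign under a shift by $T/2$. By the choice of $\nu_q$ and $\bar\chi$, the second components obey

$$
U_2'=-|\bar R|^{\ell-1}R_2,\qquad R_2'=U_2-\frac\delta2\bar U+\delta\sum_{q=1}^4\nu_q\beta_q\omega_q\big(\tfrac12u_q-\sigma|u_q|\big),\tag{13}
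$$

where $u_q=d_q\bar U+\beta_q(U_2-\bar\chi\bar U)$.

Start at $(U_2,R_2)=(\bar\chi+\chi,0)$, with $y$ near the cycle of Lemma 2 and $\chi$ near $\chi(y)$. Then $U_2$ is even and $R_2$ is odd, so the solution is $T$-periodic whenever $R_2(T/2)=0$. At $\delta=0$ it equals $(\bar\chi+\chi)(\bar U,\bar R)$, and $u_q=(d_q+\beta_q\chi)\bar U$ has simple zeros by (4). By Lemma 4, $R_2(T/2)/\delta$ extends to a $C^1$ function of $(\chi,y,\delta)$.

To evaluate it, use $(\bar UR_2-\bar RU_2)'=\bar U(R_2'-U_2)$ and $\int_0^{T/2}\bar U|\bar U|=0$. They give

$$
\lim_{\delta\to0}\frac{R_2(T/2)}\delta=\frac{1-\Lambda}2\int_0^{T/2}\bar U^2,\qquad\Lambda=\sum_{q=1}^4\nu_q\beta_q\omega_q(d_q+\beta_q\chi).
$$

For $q\le3$, the first equation in (3) yields

$$
\omega_q(d_q+\beta_q\chi)-\beta_q=\frac{\beta_q^2}{d_q}Y_q.\tag{14}
$$

Consequently,

$$
\Lambda-1=\nu_4\Big(\chi+\sum_{q=1}^3\gamma_qY_q\Big),\qquad\partial_\chi\Lambda=\sum_{q=1}^4\nu_q\beta_q^2\omega_q=\nu_4\Omega>0.
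$$

The implicit function theorem gives $T$-periodic solutions of (13) that are $C^1$ in $(y,\delta)$. At $\delta=0$, they have $\chi=\chi(y)$ as in (3).

*Step 3: ellipticity.* The linearization of (13) along these solutions has coefficient matrix

$$
\begin{pmatrix}0&-|\bar R|^{\ell-1}\\1+\delta k_\delta&0\end{pmatrix},\qquad k_\delta=\sum_{q=1}^4\nu_q\beta_q^2\omega_q\big(\tfrac12-\sigma\operatorname{sgn}u_q\big).
$$

Its monodromy matrix has determinant one. As $\delta\to0$, we have $k_\delta\to k_0=\nu_4\Omega(\frac12-\sigma\operatorname{sgn}\bar U)$ in $L^1$, uniformly in $y$.

Let $\Theta(t)$ be the fundamental matrix at $\delta=0$, with $\Theta(0)=I$. Its first column is $(\bar U,\bar R)$. Write its first row as $(\bar U,\tilde U)$. Then $\Theta(T/2)=-\left(\begin{smallmatrix}1&c\\0&1\end{smallmatrix}\right)$ for a number $c$ depending only on $\ell$, and $\Theta(t+T/2)=\Theta(t)\Theta(T/2)$. The monodromy matrix is therefore

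$$
\begin{pmatrix}1&2c\\0&1\end{pmatrix}\big(I+\delta\Sigma+o(\delta)\big),\qquad\Sigma=\int_0^Tk_0\begin{pmatrix}-\bar U\tilde U&-\tilde U^2\\\bar U^2&\bar U\tilde U\end{pmatrix}dt.
$$

If $c\neq0$, its trace is $2+c\delta\nu_4\Omega\int_0^T\bar U^2+o(\delta)$, and we choose the sign of $\delta$ so that $c\delta<0$.

If $c=0$, then $\tilde U$ also changes sign under a shift by $T/2$, so the term $\operatorname{sgn}\bar U$ contributes nothing to $\Sigma$. The functions $\bar U,\tilde U$ are linearly independent. Hence the traceless matrix $\Sigma$ has positive determinant by the Cauchy–Schwarz inequality, and its eigenvalues are not real.

In either case, the monodromy matrix has trace in $(-2,2)$ for small $\delta\ne0$ of a suitable sign.

*Step 4: the return map.* The orbit $(\bar U,\bar R)$ crosses the section $U_1=R_1^{(\ell+1)/2}$, $R_1>0$, transversally once per period. Along the solutions of Step 2, all kinks are crossed transversally and away from this section.

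Given $y$ and $\xi=(U_2,R_2)$, choose $(U_1,R_1)$ on the section so that $\mathcal H=1/2$. This is possible for small $\eta$, since $\mathcal H=|R_1|^{\ell+1}/(\ell+1)+U_1^2/2$ at $\eta=0$. Follow (12) to its next crossing $(y^+,U^+,R^+)$, and set

$$
K=\big(2\mathcal H(y^+,U^+,R^+)\big)^{1/(\ell+1)},\qquad Z=y^+,\qquad P=\big(K^{-(\ell+1)/2}U_2^+,\ K^{-1}R_2^+\big).
$$

For fixed $\delta$, Lemma 4 shows that these functions are $C^2$ in $(\epsilon,y,\xi,s,\eta,\varkappa)$ near the solutions of Step 2. Under the scaling of Step 1, $\mathcal H$ is homogeneous of degree $\ell+1$. Hence the iterates of (6) describe successive crossings of a trajectory of (5).

At $\epsilon=0$ we have $K=1$ and $Z=y$. Moreover, $\det M=1$ at any fixed point, for all small $s$ and $\eta$. Indeed, the monodromy matrix in $(U,R)$ has determinant one and fixes both the vector field and the covector $d\mathcal H$. The matrix $M$ represents the map it induces on $\ker d\mathcal H$ modulo the vector field.

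*Step 5: the drift at $s=\eta=0$.* Steps 2 and 3 provide $\xi_0(y)$ and condition (i) of Lemma 5. Along the periodic solution, put

$$
\Xi_q=\int_0^T\big(\tfrac12u_q-\sigma|u_q|\big)dt.
$$

By Lemma 4, applied with this integral as an extra state, $\Xi_q$ is $C^1$ in $(y,\delta)$. At $\delta=0$ it equals $-C(d_q+\beta_q\chi)$, where $C=\sigma\int_0^T|\bar U|$.

Integrating (13) over a period gives $\int_0^TU_2=-\delta\sum_j\nu_j\beta_j\omega_j\Xi_j$. Also, $\int_0^T\psi_q=\beta_q\int_0^TU_2+\delta\omega_q\Xi_q$. By (12),

$$
F_q=\frac{d_q}{\beta_q^2}\Big(\beta_q\sum_{j=1}^4\nu_j\beta_j\omega_j\Xi_j-\omega_q\Xi_q\Big).
$$

From $\Lambda=1$ and (14), it follows that $F\to CY$ in $C^1$ as $\delta\to0$. Hence $F$ has a stable cycle for small $\delta$.

At $s=\eta=0$ we have $K\equiv1$, and the return time is $T$ for every $\epsilon$. The divergence of (12) in $(y,U_2,R_2)$ is $\epsilon\sum_{q=1}^3(\frac12u_q-\sigma|u_q|)$. Liouville's formula gives $J=\Xi_1+\Xi_2+\Xi_3$. Since $\Gamma=0$ here, (4) yields

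$$
\lim_{\delta\to0}\big(J-\operatorname{div}F+2\Gamma\big)=-C\Big(\operatorname{div}Y+\sum_{q=1}^3(d_q+\beta_q\chi)\Big)<0.
$$

Fix $\delta$, with the sign from Step 3, so small that the stable cycle exists, (i) and (iii) hold, and all $|w_q|,|w_q^\circ|$ are below $1/4$ near the cycle.

*Step 6: choice of $s$ and $\eta$.* The branch $\xi_0$, the stable cycle, and conditions (i) and (iii) persist under small changes of $s$ and $\eta$. This follows from the implicit function theorem, Step 4 and (10).

First keep $\eta=0$ and take $s>0$ small. By (11), $w_0=s\epsilon R_1$, so

$$
\mathcal H'=-s\epsilon|R_1|^{\ell+1}\big(\sigma|U_1|-\tfrac12U_1\big).
$$

Since $\sigma\ge1/2$, this gives

$$
\Gamma=\frac{2s}{\ell+1}\int_0^T|\bar R|^{\ell+1}\big(\sigma|\bar U|-\tfrac12\bar U\big)dt>0,
$$

which is condition (ii). Fix such an $s$.

If $\ell>3$, append $\varkappa$ to $y$, with $\varkappa^+=\varkappa K^{(\ell-3)/2}$. At $\eta=0$, the other components of the map do not depend on $\varkappa$. The new component of $F$ is $-\frac{\ell-3}2\Gamma\varkappa$, so the cycle, placed at $\varkappa=0$, remains stable. Both $J$ and $\operatorname{div}F$ decrease by $\frac{\ell-3}2\Gamma$, so (iii) is unchanged.

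Now fix $\eta>0$ so small that all hypotheses of Lemma 5 still hold. That lemma gives open sets of points on the section, with arbitrarily small $\epsilon$, along whose orbits $\epsilon\to0$ and $y$ accumulates on the whole cycle. If $\ell>3$, we restrict to the invariant surface $\varkappa=\epsilon^{(\ell-3)/2}$. It meets these sets because $\varkappa\to0$ as $\epsilon\to0$.

Flowing these sets for a short time gives open sets in the state space of (5). Between consecutive crossings, $y$ changes by $O(\epsilon)$, and $v$ and $r$ are $O(\epsilon)$. The times between crossings are bounded below. Hence each of these trajectories has as its limit set the cycle placed at $v=r=0$. Along it, $|w_q|<1/2$ for all $q$ when $s$ and $\eta$ are small. ■

### 7.7 Proofs of Theorems 2 and 3

Theorem 2 follows from Lemmas 3(D) and 6. Indeed, $v\to0$ gives $x\to\mathbf 1$, and the multipliers $\lambda_q=1+w_q$ accumulate on a closed curve in $\mathbb R^5_{>0}$. The states with $v=r=0$ are equilibria, so these trajectories approach $\mathcal E$.

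For Theorem 3, Lemmas 3(P) and 6 show that $\mu\to0$, $h(x)\to0$, and the limit set of $(x_1^0,\dots,x_1^4)$ is a closed curve. The remaining coordinates satisfy

$$
\frac d{dt}(x_2^q-x_3^q)=-s_q[u_q]_+(x_2^q-x_3^q).
$$

Each difference is monotone and bounded, so it converges. The limit set of $x(t)$ is therefore a closed curve. Its points are feasible, and they are GNE because $f=0$. ■
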